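# Steepest descent with stepsizes at most one can take doubly exponential time on the Fischer–Burmeister merit function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of a linear or second-order cone program can be recast as the unconstrained minimization of the Fischer–Burmeister (FB) merit function. This function has a Lipschitz gradient, and all its stationary points are solutions. We show that these properties give steepest descent no iteration bound that is even singly exponential in the dimension. For every sufficiently small fixed $\varepsilon$, we construct linear programs with $n$ primal and dual variables, and strictly feasible starting points, such that the data, the starting point and the unique solution have norm at most one. On these programs, steepest descent needs $(1/\varepsilon)^{2^{\Omega(n)}}$ iterations to reach merit value $\varepsilon$. This holds for all stepsizes in $[0,1]$ that keep the merit value at or below its initial level, and hence for the Armijo rule with unit trial step. For the Yamashita–Fukushima merit function with quartic penalty, the same Armijo method needs only $O(\varepsilon^{-8})$ iterations on every linear program so normalized, whatever its dimension.

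**Key words.** Complementarity – Merit function – Fischer–Burmeister function – Steepest descent – Lower bound – Level set

## 1. Introduction

We study the linear program (LP) of minimizing $c^Tx$ subject to $Bx+b\ge0$ and $x\ge0$. Its optimality conditions ask for a primal-dual pair $\zeta=(x,y)\in\mathbb R^n$ with

$$\zeta\ge0,\quad F(\zeta):=M\zeta+q\ge0,\quad \langle\zeta,F(\zeta)\rangle=0,\qquad M=\begin{bmatrix}0&-B^T\\ B&0\end{bmatrix},\quad q=\begin{bmatrix}c\\ b\end{bmatrix}.\tag{1}$$

The FB function [9] of two scalars is $\phi(x,y)=\sqrt{x^2+y^2}-x-y$. The solutions of (1) are the zeros of either of the merit functions

$$f_{\rm FB}(\zeta):=\frac12\sum_{i=1}^n\phi(\zeta_i,F_i(\zeta))^2,\qquad f_{\rm YF}(\zeta):=f_{\rm FB}(\zeta)+\frac14\max\{0,\langle\zeta,F(\zeta)\rangle\}^4 .$$

Both are continuously differentiable, and neither has a stationary point other than a solution. See [8, 10] for the first function and [12, 14] for the second, which is named after Yamashita and Fukushima.

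Chen and Tseng [5] carried these results over to second-order cones and proposed solving cone programs by applying gradient methods to the merit functions. They proved that $f_{\rm YF}$ has bounded level sets under strict feasibility and noted that $f_{\rm FB}$ need not. Their experiments used $f_{\rm FB}$, and they expected $f_{\rm YF}$ to perform similarly. Later work showed that the FB merit function on second-order cones has a globally Lipschitz gradient [4], and that the FB residual is equivalent to the natural residual [1], as it is on the orthant [13].

Can these properties be strengthened to a complexity guarantee? We examine the steepest descent iteration

$$\zeta^{l+1}=\zeta^l-\alpha_lH^{-1}\nabla f(\zeta^l),\qquad 0\le\alpha_l\le1,\qquad H=I\ \text{ or }\ H=I+M^TM,\tag{2}$$

where $f$ is one of the two merit functions.

The two choices of $H$ correspond to the two reformulations in [5]. In standard form the LP has constraint matrix $[-B\ \ I]$, primal vector $(x,Bx+b)$ and dual slack $(c-B^Ty,y)$. Reformulation [5, (6)], with the null space parametrized by $x$, uses $\zeta$ up to a translation and signs, so it gives $H=I$. Reformulation [5, (7)] parametrizes the primal vector and dual slack isometrically, so it gives $H=I+M^TM$.

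To remove the effect of scale, we call an instance *normalized* if

$$\|M\|\le1,\quad\|q\|\le1,\quad\|\zeta^0\|\le1,\quad\text{and (1) has a solution }\zeta^*\text{ with }\|\zeta^*\|\le1.\tag{3}$$

Normalized instances are easy to solve to a fixed accuracy, however ill-conditioned they are. For example, the last-iterate bound of Cai, Oikonomou and Zheng [2], together with [13], shows that the extragradient method reaches $f_{\rm FB}\le\varepsilon$ in $O(1/\varepsilon)$ iterations, independently of $n$.

Our main result, Proposition 1, shows that descent on $f_{\rm FB}$ itself has no such guarantee. For every $\varepsilon$ below an absolute constant and every $k\ge1$, we give a normalized instance with $n=4k+1$ on which (2) needs more than

$$(1/\varepsilon)^{1.001^k}$$

iterations to reach $f_{\rm FB}\le\varepsilon$, or even to reduce $f_{\rm FB}$ by one percent. Besides $\alpha_l\in[0,1]$, we assume only that the merit value never exceeds its initial value. Proposition 2 complements this: with $f_{\rm YF}$ and the Armijo rule, $O(\varepsilon^{-8})$ iterations suffice on every normalized instance. For steepest descent, the worst cases of the two merit functions of [5] are therefore doubly exponentially far apart.

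We know of no earlier superpolynomial lower bound of this kind for the FB merit function. For linear complementarity problems, Dussault, Frappier and Gilbert [7] proved a lower bound of $n$ iterations for a damped Newton-min method. The closest results in spirit are the exponential bound of Du et al. [6] for escaping saddle points and the bound of Li et al. [11] for softmax policy gradients, which is doubly exponential in the horizon. From these two papers we borrow the plan of chaining stages with rapidly growing time scales. The stages themselves are different, since our objective must be the FB residual of an LP. They exploit the flatness of $\phi$ in the positive quadrant, a known weakness that motivated the penalized function of [3].

In what follows, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $M_i$ is the $i$th row of $M$. The positive and negative parts of $x$ are $x_+$ and $x_-$, both nonnegative. We call $t_l:=\alpha_0+\dots+\alpha_{l-1}$ the *time* at index $l$. The index is usually omitted. Then $\Delta X$ means $X^{l+1}-X^l$, and $\sum\alpha X$ means $\sum_{i<l}\alpha_iX^i$. In Sections 2–4, $C$ and the constants in $O(\cdot)$ are absolute.

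## 2. Partial derivatives and the descent iteration

Let $\chi:=-\phi$, and let $h(x,y)$ be the derivative of $\frac12\phi(x,y)^2$ with respect to $x$. With $r=\sqrt{x^2+y^2}$,

$$h(x,y)=\chi(x,y)\,(1-x/r),\qquad h(0,0)=0.$$

The derivative with respect to $y$ is $h(y,x)$. The function $h$ is positively homogeneous of degree one and smooth away from the origin, so it is globally Lipschitz. Also, $xh(x,y)+yh(y,x)=\chi^2$. The following lemma collects the other properties that we need.

**Lemma 1.** *For real $x,y$, the following hold.*

*(a) $\frac12|\min\{x,y\}|\le|\chi|$ and $|h(x,y)|\le2|\chi|\le7|\min\{x,y\}|$. Moreover, $h(x,y)\le x$, and $h(x,y)$ is zero or has the sign of $\min\{x,y\}$.*

*(b) If $x>0$, then $|h(x,y)|\le|y|^3/x^2$.*

*(c) If $y>0$, then $|\chi-x|\le x^2/(2y)$ and $|h(x,y)-x|\le3x^2/y$.*

*(d) If $x,y>0$, then $h(y,x)^3\le2x^2h(x,y)$.*

*Proof.* (a) The function $\chi$ has the sign of $\min\{x,y\}$, and by [13],

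$$(2-\sqrt2)|\min\{x,y\}|\le|\chi|\le(2+\sqrt2)|\min\{x,y\}|.$$

Also $\chi\le x$. The factor $1-x/r$ lies in $[0,1]$ when $x\ge0$ and in $[1,2]$ when $x\le0$. All the claims follow.

(b) We have $|\chi|\le|y|+(r-x)\le2|y|$ and $1-x/r=y^2/(r(r+x))\le y^2/(2x^2)$.

(c) We have $|\chi-x|=r-y\le x^2/(2y)$ and $|\chi x/r|\le2x^2/y$.

(d) Use $h(y,x)\le\chi x^2/r^2$, $h(x,y)\ge\chi y^2/(2r^2)$ and $0<\chi\le y$. ∎

Put $u_i:=h(\zeta_i,F_i(\zeta))$ and $v_i:=h(F_i(\zeta),\zeta_i)$. Since $M^T=-M$,

$$V:=-\nabla f_{\rm FB}(\zeta)=-u+Mv.$$

To treat both choices of $H$ together, we use the auxiliary sequence $\tilde\zeta:=\zeta^0+\sum\alpha V$. It satisfies $\Delta\tilde\zeta=\alpha V$, where $V$ is evaluated at the true iterate.

**Lemma 2.** *Suppose that $\|M\|\le1$, that $\zeta^0\ge0$, and that the iterates (2) for $f_{\rm FB}$ satisfy $f_{\rm FB}(\zeta^l)\le1$ for all $l$. Then the following hold at every index.*

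*(a) $\|u\|$, $\|v\|$ and $|\min\{\zeta_i,F_i(\zeta)\}|$ are at most $3$, while $\|V\|$ and $\|\Delta F\|$ are at most $6$.*

*(b) $\zeta_i\ge-9\|M_i\|$.*

*(c) $\zeta-\tilde\zeta$ equals $0$ if $H=I$, and equals $M(F(\zeta)-F(\zeta^0))$ otherwise.*

*Proof.* Part (a) follows from Lemma 1(a) and $H\succeq I$.

For (b), let $d=H^{-1}V$. Either $d=V$ or $d=V+M(Md)$, so $d=-u+Mv'$ with $\|v'\|\le9$. Since $u_i\le\zeta_i$,

$$\zeta_i^{l+1}\ge(1-\alpha_l)\zeta_i^l-9\alpha_l\|M_i\|,$$

and (b) follows by induction.

Part (c) restates $H(\zeta-\zeta^0)=\tilde\zeta-\zeta^0$. ∎

## 3. A family of linear programs

Fix $k\ge1$ and a large number $N_0$, and put $N_j:=N_0^{1.001^j}$. The LP has $k$ stages. Stage $j$ has the following parameters, where $N=N_j$:

$$\delta=N^{-1},\quad\theta=N^{-5},\quad\nu=N^{-462},\quad\mu=N^{-470},\quad\eta=N^{-491},\quad\kappa=N^{-900},\quad a=N^{-1500}.$$

The analysis also uses $A=N^{1002}$, $P=N^{1003}$ and $\tau=N^{2994}$. These satisfy

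$$a\eta\tau=P,\qquad\delta P=A,\qquad a^2\tau=N^{-6},\qquad\nu\delta^2a^2\tau=\mu,\qquad\theta P=\tau^{1/3}.\tag{4}$$

We omit the stage subscript when it equals $j$. We also set $A_0:=N_0^{1002}$, so that

$$A_0\le A_{j-1}=N_{j-1}N^{1000}\le N^{1001}.$$

The symbol $o(\cdot)$ refers to $N_0\to\infty$. It is uniform in $k$, the stage, the iteration index and the stepsizes. Since $N_{i+1}/N_i\ge N_0^{0.001}$, a sum over stages of a fixed nonzero power of $N_i$ is $1+o(1)$ times its largest term.

The primal variables are $z$ and $p_j,w_j$ for $1\le j\le k$. With $\bar z_j:=1+z+\sum_{i\le j}\nu_iw_i$, the LP is

$$\begin{aligned}\text{minimize}\quad&z+\textstyle\sum_j(a_j\delta_jp_j+\mu_jw_j)\\ \text{subject to}\quad&\gamma_j:=\eta_j+a_j(\theta_j\delta_jz-p_j)+\kappa_jw_j\ge0,\\&\sigma_j:=a_j(\delta_j\bar z_j-p_j)\ge0,\qquad z,p_j,w_j\ge0.\end{aligned}\tag{5}$$

Let $g_j$ and $s_j$ be the multipliers of $\gamma_j\ge0$ and $\sigma_j\ge0$. The dual slacks of $z$, $p_j$ and $w_j$ are

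$$\rho:=1-\sum_ja_j\delta_j(\theta_jg_j+s_j),\qquad\pi_j:=a_j(\delta_j+g_j+s_j),\qquad\omega_j:=\mu_j-\kappa_jg_j-\nu_j\sum_{i\ge j}a_i\delta_is_i.$$

Thus $n=4k+1$, and the complementary pairs are $(z,\rho)$ and, in each stage, $(p,\pi)$, $(w,\omega)$, $(g,\gamma)$ and $(s,\sigma)$. The starting point is

$$z=A_0,\qquad p=s=\delta A_0,\qquad w=g=\delta.\tag{6}$$

The components of $V$ are

$$\begin{aligned}V_z&=-u_z-\textstyle\sum_ja_j\delta_j(\theta_jv_{g_j}+v_{s_j}),\\ V_p&=-u_p+a(v_g+v_s),\\ V_w&=-u_w-\kappa v_g-\nu\textstyle\sum_{i\ge j}a_i\delta_iv_{s_i},\\ V_g&=-u_g+a(\theta\delta v_z-v_p)+\kappa v_w,\\ V_s&=-u_s+a\delta\big(v_z+\textstyle\sum_{i\le j}\nu_iv_{w_i}\big)-av_p.\end{aligned}\tag{7}$$

We have $\|M\|=o(1)$, $q>0$, $\|q\|=1+o(1)$ and $\|\zeta^0\|=(1+o(1))A_0$. At the starting point,

$$\rho=1+o(1),\quad0<\pi\le3N^{-500},\quad\omega=(1+o(1))\mu,\quad\gamma=(1+o(1))\eta,\quad\sigma=(1+o(1))a\delta.$$

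By Lemma 1(a) and (c), it follows that

$$F(\zeta^0)>0,\qquad f_{\rm FB}(\zeta^0)=\tfrac12+o(1).\tag{8}$$

The following informal picture may help in reading the proof. The pair $(z,\rho)$ carries almost all the merit value. By Lemma 1(b), this pair pushes $z$ toward its optimal value $0$ at a speed of only about $z^{-2}$. It therefore suffices to keep $z$ well above $t^{1/3}$.

By Lemma 1(c), descent treats a constraint with a large multiplier as an equation. In stage $j$, the pair $(w,\omega)$ first raises the multiplier $g$. Descent then tries to close the slack $\gamma$, which moves $p$ up by about $P$ at little cost to $z$. Near time $\tau$, the growth of $s$ switches $g$ off. The constraint $\sigma\ge0$ is now violated, and repairing it raises $z$ by about $A=\delta P$. This gain lasts until the next, slower stage has acted. The terms containing $\nu$ make $w$ grow with $z$, so that a finished stage does not obstruct later ones.

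We will compare $z$ with the nondecreasing sequence $\Lambda$ defined by

$$m_j^l:=1-\prod_{i<l}(1-\alpha_ia_j^2),\qquad\Lambda:=A_0+\sum_{j=1}^kA_jm_j.$$

Note that $m_i\le m_j$ for $i\ge j$. We also put

$$R_j:=P_j\min\{1,t/\tau_j\},\qquad T:=N_{k+1}^{3000}.$$

**Lemma 3.** *If $N_0$ is large, then the following hold in every stage for $t\le T$.*

*(a) $\frac12\min\{1,a^2t\}\le1-e^{-a^2t}\le m\le\min\{1,a^2t\}$.*

*(b) $N_0\max\{1,t\}^{1/3}\le\Lambda\le A_0+t^{2/5}$, and $\sum\alpha\Lambda^{-2}=o(\Lambda)$.*

*(c) $\Delta\Lambda\le1$ and $t\,\Delta\Lambda\le\alpha\Lambda$.*

*(d) $\Lambda-\sum_{i\ge j}A_im_i\le2N^{1001}$. If $t\le3\tau$, then $\Lambda\le3N^{1001}$.*

*(e) $\theta R\le\Lambda$, $R\le t^{2/5}$, and $a\kappa\Lambda=o(\delta(A_0+m\Lambda))$.*

*Proof.* Part (a) is elementary.

(b) If $t\le N_1^{3000}$, use $\Lambda\ge A_0=N_0N_1^{1000}$. If $N_j^{3000}\le t\le N_{j+1}^{3000}$, use $\Lambda\ge A_j/2=N_jN_{j+1}^{1000}/2$. This gives the lower bound, which implies $\sum\alpha\Lambda^{-2}\le CN_0^{-2}\max\{1,t\}^{1/3}=o(\Lambda)$. The upper bound follows from $Am\le A(a^2t)^{2/5}=N^{-198}t^{2/5}$.

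(c) We have $\Delta\Lambda=\alpha\sum_iA_ia_i^2(1-m_i)$ and $A_ia_i^2=N_i^{-1998}$. Moreover, $a^2t(1-m)\le a^2te^{-a^2t}\le m$.

(d) We have $\sum_{0\le i<j}A_i=(1+o(1))A_{j-1}$ and $\sum_{i\ge j}A_im_i\le2N^{-1998}t$.

(e) By (4), $\theta R\le\theta P(t/\tau)^{1/3}=t^{1/3}\le\Lambda$. Also $R\le P(t/\tau)^{2/5}\le t^{2/5}$. For the last claim, note that $a\kappa=N^{-2400}$. If $t\ge N^{1000}$, then $m\ge N^{-2000}/2$. Otherwise $\Lambda\le3N^{1001}$. The claim follows in either case. ∎

## 4. Lower bound for $f_{\rm FB}$

Consider the iterates (2) for $f_{\rm FB}$ on the instance (5), (6), and assume that $f_{\rm FB}(\zeta^l)\le f_{\rm FB}(\zeta^0)$ for all $l$. We take $N_0$ larger than a suitable absolute constant. By (8), Lemma 2 applies. In particular,

$$g\ge-C\kappa,\qquad w\ge-C\kappa.\tag{9}$$

We prove by induction that the following hold in every stage as long as $t\le T$:

$$\Lambda/5\le z\le5\Lambda,\tag{I1}$$

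$$S/2\le s\le2S,\quad\text{where }S:=\delta(A_0+m/a),\tag{I2}$$

$$\delta(A_0+m\Lambda)/50\le p\le4R+\Lambda,\tag{I3}$$

$$g\le3\mu/\kappa,\tag{I4}$$

$$w\le\Lambda,\qquad\gamma\ge\eta/2+a\Lambda.\tag{I5}$$

They hold at index $0$. *In Lemmas 4–8 we assume that they hold in all stages at the indices $0,\dots,\ell$, and that $t_{\ell+1}\le T$.*

Unless stated otherwise, estimates of $u$, $v$, $V$ and the slacks refer to indices at most $\ell$. Estimates of the variables and of sums $\sum\alpha X$ refer to indices at most $\ell+1$. All constants are derived from the explicit ones in (I1)–(I5), so they do not depend on $\ell$.

The first lemma estimates the terms in (7) and the difference between $\zeta$ and $\tilde\zeta$.

**Lemma 4.** *The following hold.*

*(a) $\rho=1+o(1)$, $v_z=1+o(1)$, $\sum\alpha|u_z|=o(\Lambda)$, $\bar z=(1+o(1))z$ and $|\omega|\le1$.*

*(b) $v_s=(1+o(1))\sigma$ and $u_s=o(a\delta)$.*

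*(c) $v_p=(1+o(1))as+O(N^{-1070})$, $u_p=o(a^2\delta\Lambda)$ and $\sum\alpha|u_p|=o(\delta\Lambda)$.*

*(d) Let $E:=\kappa^3/\gamma^2$. Then $v_g\ge-CE$, $u_g\ge-C\kappa$, $E=O(N^{-1718})$ and $\sum\alpha E=o(N^{300}\Lambda)$.*

*(e) $z-\tilde z=o(\Lambda)$, $\ p-\tilde p=o(\delta(A_0+m\Lambda))$, $\ w-\tilde w=O(\kappa+\kappa^2\Lambda)$, $\ g-\tilde g=O(\kappa)$ and $s-\tilde s=O(a)$.*

*Proof.* (a) By (9), (I2) and (I4), we have $a|g|\le3N^{-1070}$ and $0<as\le4\delta$. This gives the estimates of $\rho$ and $\omega$. The estimate of $\bar z$ follows from $|w_i|\le\Lambda$ and (I1). The remaining claims follow from Lemma 1(b), (c) and Lemma 3(b).

(b) By (I1), (I3) and Lemma 3,

$$|\sigma|\le Ca(\Lambda+R)\le Ca(A_0+t^{2/5}).$$

Suppose $t\le a^{-2}$. Then $s\ge\delta(A_0+at)/4$ and $t^{2/5}\le a^{-2/5}(1+at)$, so $|\sigma|/s\le Ca^{3/5}/\delta=CN^{-899}$. In particular $\min\{s,\sigma\}=\sigma$, and Lemma 2(a) gives $|\sigma|\le3$.

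If $t>a^{-2}$, then $s\ge\delta/(4a)>3$. Lemma 2(a) again gives $|\sigma|\le3$, and so $|\sigma|/s\le CN^{-899}$.

In both cases Lemma 1(b), (c) yield $|u_s|\le CN^{-1798}=o(a\delta)$ and the estimate of $v_s$.

(c) We have $0<\pi=as+O(N^{-1070})\le C\delta$ and $p\ge\delta A_0/50$. Lemma 1(c) gives the estimate of $v_p$. By Lemma 1(b), (I2) and (I3),

$$|u_p|\le C\,\frac{\delta^3(aA_0+m)^3+N^{-3210}}{\delta^2(A_0+m\Lambda)^2}\le\frac{C\delta m}{\Lambda^2}+CN^{-3208}.$$

The last term can be dropped when $t\ge a^{-2}$, because then $m\ge1/2$. Both claims on $u_p$ now follow from $m\le\min\{1,a^2t\}$, Lemma 3(b) and $N^{-3208}=o(a^2\delta)$.

(d) By (I5), $\gamma>0$. If $g\ge0$, then $u_g,v_g\ge0$. If $g<0$, use (9) and Lemma 1(a), (b). The bound $\gamma\ge\eta/2$ gives $E\le4N^{-1718}$. The bound $\gamma\ge a\Lambda$ gives $E\le N^{300}\Lambda^{-2}$, and Lemma 3(b) applies.

(e) Up to index $\ell$, the slacks $\rho,\pi,\omega,\sigma$ are $O(1)$ and $\gamma=O(1+\kappa\Lambda)$. By Lemma 2(a), this remains true at $\ell+1$. Lemma 2(c) then gives the claims on $w$, $g$ and $s$, together with

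$$|p-\tilde p|\le Ca(1+\kappa\Lambda),\qquad|z-\tilde z|\le C\sum_ja_j\delta_j(1+\kappa_j\Lambda).$$

Lemma 3(e) completes the proof. ∎

With Lemma 4 we can follow the two multipliers. The multiplier $s$ acts as a clock that switches $g$ off.

**Lemma 5.** *Conditions (I2) and (I4) hold at index $\ell+1$. Moreover,*

$$\omega+\kappa g=\mu(1-t/\tau+o(1))\quad\text{if }t\le3\tau,\tag{10}$$

$$\omega<0\ \text{ and }\ |v_g|\le CE\quad\text{if }t\ge2\tau.\tag{11}$$

*Proof.* By (7) and Lemma 4, $V_s=(1+o(1))a\delta-a^2\tilde s$. Solving this linear recursion gives

$$\tilde s=\delta A_0(1-m)+(1+o(1))\delta m/a.$$

Since $aA_0=o(1)$, we obtain $s=(1+o(1))S$, which proves (I2).

Put $\Omega:=\omega+\kappa g$. Then $\Omega\le\mu$. Applying the estimate of $s$ in every stage $i\ge j$ gives

$$\Omega=\mu-(1+o(1))\nu\delta^2m+o(\mu).$$

By (4) and Lemma 3(a), this implies (10). It also implies $\Omega\le-\mu/3$ for $t\ge3\tau/2$.

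By (7), Lemma 2(a) and Lemma 4(d), we always have $V_g\le C\kappa$. If $g\ge0$, then $u_g\ge0$. Since $v_w\le\omega$ by Lemma 1(a), in that case

$$V_g\le Ca+\kappa(\Omega-\kappa g).$$

Here $a=o(\kappa\mu)$. Thus $V_g<0$ whenever $g\ge2\mu/\kappa$. By Lemma 4(e), $g\le2\mu/\kappa+C\kappa$ throughout, which proves (I4).

For $t\ge3\tau/2$ and $g\ge0$, the same inequality gives $V_g\le-\kappa\mu/4$. So $\tilde g$ decreases at least at this rate while it exceeds a fixed multiple of $\kappa$, and no step increases it by more than $C\kappa$. This descent takes time $O(\kappa^{-2})=o(\tau)$. Together with (9), this shows that $|g|\le C\kappa$ for $t\ge2\tau$. At those times $\omega\le-\mu/3+C\kappa^2<0$, and Lemma 1(b) gives $|v_g|\le CE$. ∎

The next lemma is the key step. It measures the total displacement of $p$ caused by the pair $(g,\gamma)$.

**Lemma 6.** *The sum $Q:=\sum\alpha\,av_g$ satisfies*

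$$R/3-o(\delta\Lambda)\le Q\le3R+o(\delta\Lambda).$$

*Proof.* We begin with some estimates for $t\le3\tau$. By (I1), (I3), Lemma 3(d) and Lemma 4(e),

$$\gamma=(1+o(1))\eta+\kappa w,\qquad w-\tilde w=O(N^{-799}).\tag{12}$$

By (9), (10) and (I4), $|\omega|\le C\mu$. Hence $V_w=o(1)$ by Lemma 1(a). If $w\ge\delta/2$, then $|u_w|\le C\mu^3/\delta^2=CN^{-1408}$, whereas $\kappa\eta=N^{-1391}$. The last term of $V_w$ in (7) is $O(\nu a)$. Therefore

$$V_w=-\kappa v_g+o(\kappa\eta)\qquad\text{if }w\ge\delta/2\text{ and }t\le3\tau.\tag{13}$$

*Step 1: $g$ rises.* Let $t_*:=N^{1388}$. Suppose that $t\le t_*$ and

$$\delta/2\le w\le2\delta,\qquad\delta/2\le g\le N^{19}.\tag{14}$$

By (10) and (12), $\omega=(1+o(1))\mu$ and $\gamma=(1+o(1))\eta$. Lemma 1(b), (c) give

$$v_w=(1+o(1))\mu,\qquad v_g=(1+o(1))\eta,\qquad|u_g|\le C\eta^3/\delta^2=CN^{-1471}.$$

Since $\kappa\mu=N^{-1370}$, we get $V_g=(1+o(1))\kappa\mu$. By (13), $|V_w|\le2\kappa\eta$.

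Now $\kappa\eta t_*=N^{-3}=o(\delta)$ and $\kappa\mu t_*=N^{18}$. The differences $w-\tilde w$ and $g-\tilde g$ are $o(\delta)$. By induction, (14) therefore persists up to the first index with $t\ge t_*$, and at that index $g\ge N^{18}/2$.

*Step 2: $g$ stays large.* We claim that, from that index on,

$$g\ge N^{17}\ \text{ and }\ w\le2\qquad\text{as long as }t\le\tau/2.\tag{15}$$

While these bounds hold, (9), (12) and Lemma 1(c) show that $\gamma$ and $v_g$ are both $(1+o(1))\eta$. By (13), $V_w<0$ whenever $\tilde w\ge1$. Since $V_w=o(1)$, the bound on $w$ persists.

If in addition $g\le3N^{17}$, then $\omega\ge\mu/3$ by (10). Hence $v_w\ge-C\kappa$ by (9) and Lemma 1(a). The four terms of $V_g$ then satisfy

$$a\theta\delta v_z=(1+o(1))N^{-1506},\qquad u_g\le2\eta^3N^{-34}=2N^{-1507},$$

$$av_p\le Ca\big(\delta(aA_0+a^2\tau)+N^{-1070}\big)\le CN^{-1507},\qquad\kappa v_w\ge-CN^{-1800}.$$

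Thus $V_g>0$. As $|V_g|\le6$ always, $\tilde g$ cannot fall below $2N^{17}$. This proves (15).

Steps 1 and 2 show that $v_g=(1+o(1))\eta$ for all $t\le\tau/2$. At later times $v_g\ge-CE$. By (4) and Lemma 4(d),

$$Q\ge(1-o(1))a\eta\min\{t,\tau/2\}-o(\delta\Lambda)\ge R/3-o(\delta\Lambda).$$

*Step 3: the upper bound.* Put $W:=Q+(a/\kappa)\max\{\tilde w,1\}$, and consider a step that starts at a time $t<2\tau$.

If $\tilde w\ge2$, then $\tilde w\ge1$ after the step, and (13) gives $\Delta W=o(\alpha a\eta)$.

If $\tilde w<2$, then $v_g\le\gamma\le(1+o(1))\eta$ by Lemma 1(a) and (12). The maximum in $W$ can increase only if $w\ge1/2$. In that case (13) and Lemma 4(d) give $V_w\le o(\kappa\eta)$.

In both cases $\Delta W\le(1+o(1))\alpha a\eta$. The maximum in $W$ is never below its initial value $1$. Hence $Q\le(1+o(1))a\eta t$ up to the first index with $t\ge2\tau$. By (11) and Lemma 4(d), all later steps together add $o(\delta\Lambda)$. The upper bound now follows from (4). ∎

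Using Lemma 6, we show that the displacement of $p$ is passed on to $z$.

**Lemma 7.** *Conditions (I1) and (I3) hold at index $\ell+1$. The sum $Y:=-\sum\alpha\,av_s$ satisfies*

$$Pm/4-C\delta\Lambda\le Y\le4Pm+C\delta\Lambda.\tag{16}$$

*Proof.* By (7), $\tilde p=\delta A_0+Q-Y-\sum\alpha u_p$. Lemma 4 therefore gives

$$p=Q-Y+O(\delta\Lambda).\tag{17}$$

Write $v_s=\lambda\sigma$, where $\lambda=1+o(1)$ depends on the index. Then

$$\Delta Y=\alpha a^2\lambda(p-\delta\bar z)=\alpha a^2\lambda\big(Q-Y+O(\delta\Lambda)\big).$$

Since $Y^0=0$, it follows that

$$Y^l=\sum_{i<l}c_i\big(Q^i+O(\delta\Lambda^i)\big),\qquad c_i:=\alpha_ia^2\lambda_i\prod_{i<i'<l}(1-\alpha_{i'}a^2\lambda_{i'})\ge0.$$

The weights sum to $1-\prod_{i<l}(1-\alpha_ia^2\lambda_i)$. The logarithm of this product is $(1+o(1))\log(1-m)$. By the concavity of $1-e^{-x}$, the weights thus sum to $(1+o(1))m$. Lemma 6 now gives the upper bound in (16).

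The weights with $t_i<\tau$ sum to at most $3N^{-6}\min\{1,t/\tau\}$, and $R^i=P$ at all the other indices. So Lemma 6 also gives

$$Y\ge Pm/4-N^{-6}R-C\delta\Lambda.$$

Since $N^{-6}R=\delta\theta R\le\delta\Lambda$, this proves (16).

By (7),

$$\tilde z=A_0-\sum\alpha u_z+\sum_j\delta_j(Y_j-\theta_jQ_j).$$

Lemmas 3(e) and 6 give $|\theta_jQ_j|\le C\Lambda$, and $\sum_j\delta_j=o(1)$. By Lemma 4 and (16),

$$A_0+\tfrac14\sum_jA_jm_j-o(\Lambda)\le z\le A_0+4\sum_jA_jm_j+o(\Lambda).$$

This proves (I1).

The upper bound in (I3) follows from (16), (17) and Lemma 6. For the lower bound, (7), (I1) and Lemma 4 give

$$V_p\ge a^2\lambda(\delta\bar z-p)-o(a^2\delta\Lambda)\ge a^2\lambda(\delta\Lambda/6-\tilde p).$$

Put $L:=\delta(A_0+m\Lambda)/40$, so that $L\le\delta\Lambda/20$. By Lemma 3(a), (c),

$$\Delta L=\frac{\delta}{40}\big((\Lambda+\Delta\Lambda)\Delta m+m\,\Delta\Lambda\big)\le\frac3{40}\alpha a^2\delta\Lambda.$$

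If $\tilde p\ge L$, then the next value of $\tilde p$ is at least

$$L+\alpha a^2\lambda(\delta\Lambda/6-L)\ge L+\alpha a^2\delta\Lambda/10\ge L+\Delta L.$$

Since $\tilde p\ge L$ initially, this inequality holds throughout. Lemma 4(e) gives the lower bound in (I3). ∎

It remains to check that a finished stage does not obstruct the growth of $z$.

**Lemma 8.** *Condition (I5) holds at index $\ell+1$.*

*Proof.* Let $U:=\sum_{i\ge j}\delta_iY_i$. By (16), $|U|\le5\Lambda$. For every $l_1\le\ell+1$, (7) gives

$$\tilde w^{\ell+1}-\tilde w^{l_1}=-\sum_{l=l_1}^{\ell}\alpha_l(u_w^l+\kappa v_g^l)+\nu(U^{\ell+1}-U^{l_1}).\tag{18}$$

In the rest of the proof, quantities without an index are taken at $\ell+1$. By Lemma 4(d), (e), both $\kappa\sum\alpha E$ and $w-\tilde w$ are $o(\nu\Lambda)$.

If $\tilde w\le\Lambda/2$, then $w\le\Lambda$. Otherwise, let $l_1$ be the first index from which $\tilde w^l>\Lambda^l/2$ holds without interruption. Then $\tilde w^{l_1}\le\Lambda/2+6$. For $l_1\le l\le\ell$ we have $w^l\ge\Lambda^l/3$, so $|u_w^l|\le9/(\Lambda^l)^2$. Also $v_g^l\ge-CE^l$. Hence (18) and Lemma 3(b) give $w\le\Lambda/2+o(\Lambda)\le\Lambda$.

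Next, Lemma 7 and $aP=o(\eta)$ give

$$\gamma\ge(1-o(1))\eta-a\Lambda+\kappa w.\tag{19}$$

If $\Lambda\le N^{1008}$, then $a\Lambda=o(\eta)$, and the bound on $\gamma$ follows from (9).

Suppose $\Lambda>N^{1008}$. By Lemma 3(d), $t>3\tau$. Let $l_1$ now be the first index with time at least $2\tau$. Lemma 3(d) and (16) give $U^{l_1}=o(\Lambda)$ and $U\ge\Lambda/4-o(\Lambda)$. By (9) and (12), $\tilde w^{l_1}\ge-CN^{-799}$. By (11) and Lemma 1(a), $u_w^l\le0$ and $|v_g^l|\le CE^l$ for $l_1\le l\le\ell$.

Thus (18) gives $w\ge\nu\Lambda/5$. Since $a=o(\kappa\nu)$, (19) yields $\gamma\ge\eta/2+a\Lambda$. ∎

Lemmas 5, 7 and 8 complete the induction. Rescaling the instance gives our main result.

**Proposition 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every integer $k\ge1$, there are an LP with optimality conditions (1) of dimension $n=4k+1$ and a point $\zeta^0$ such that the following hold.*

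*(a) The instance is normalized, $\zeta^0>0$, $F(\zeta^0)>0$ and $q>0$. The unique solution is $\zeta^*=0$.*

*(b) Let $\zeta^l$ be generated by (2) with $f=f_{\rm FB}$, with either choice of $H$, and with any stepsizes $\alpha_l\in[0,1]$ such that $f_{\rm FB}(\zeta^l)\le f_{\rm FB}(\zeta^0)$ for all $l$. Then*

$$f_{\rm FB}(\zeta^l)>\max\{\varepsilon,\ 0.99f_{\rm FB}(\zeta^0)\}\qquad\text{and}\qquad\|\zeta^l-\zeta^*\|\ge\sqrt\varepsilon\;t_l^{1/3}$$

*whenever $t_l\le(1/\varepsilon)^{1.001^k}$, and in particular for all $l\le(1/\varepsilon)^{1.001^k}$.*

*Proof.* Define $N_0$ by $16\,\varepsilon A_0^2=1$. Then $N_0$ is as large as required once $\varepsilon_0$ is small. Take the instance (5), (6), and multiply $q$ and $\zeta^0$ by $1/(2A_0)=2\sqrt\varepsilon$.

The norm bounds and the positivity claims in (a) were shown in Section 3. Any solution satisfies $\zeta\ge0$ and $0=\langle\zeta,F(\zeta)\rangle=\langle q,\zeta\rangle$. Since $q>0$, the point $0$ is the only solution.

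By the homogeneity of $h$, the scaling multiplies every iterate by $2\sqrt\varepsilon$ and every merit value by $4\varepsilon$. Before scaling, (I1)–(I5) hold for $t\le T$. At those times $z\ge\Lambda/5$ and $\rho=1+o(1)$. By Lemma 1(c), the pair $(z,\rho)$ alone contributes $\frac12+o(1)$ to the merit value.

After scaling, and in view of (8), we therefore have $f_{\rm FB}(\zeta^l)=(2+o(1))\varepsilon$ whenever $t_l\le T$, including $l=0$. By Lemma 3(b), we also have $\|\zeta^l\|\ge\frac25\sqrt\varepsilon\,N_0t_l^{1/3}$. Finally,

$$T=(N_0^{3000})^{1.001^{k+1}}\ge(16N_0^{2004})^{1.001^k}=(1/\varepsilon)^{1.001^k}.\qquad∎$$

## 5. A dimension-free bound for $f_{\rm YF}$

Along the trajectories of Section 4, the duality gap $\langle\zeta,F(\zeta)\rangle$ becomes very large. The extra term in $f_{\rm YF}$ prevents this, and we now show that this is enough to restore a polynomial bound.

Fix $\beta\in(0,1)$. The Armijo rule takes $\alpha_l$ to be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which the step (2) reduces $f$ by at least $\beta\alpha\langle\nabla f,H^{-1}\nabla f\rangle$. When this rule is applied to $f_{\rm FB}$, it satisfies the hypotheses of Proposition 1(b).

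**Proposition 2.** *For any normalized instance of (1), let $\zeta^l$ be generated by (2) with $f=f_{\rm YF}$, with either choice of $H$, and with the Armijo rule. Then*

$$f_{\rm FB}(\zeta^l)\le f_{\rm YF}(\zeta^l)\le C\,l^{-1/8}\qquad\text{for all }l\ge1,$$

*where $C$ depends only on $\beta$.*

*Proof.* Constants in this proof may depend on $\beta$. Write $F=F(\zeta)$ and $F^*=F(\zeta^*)$. Skew-symmetry gives $\langle q,\zeta^*\rangle=0$ and

$$\Gamma:=\langle\zeta,F\rangle=\langle q,\zeta\rangle=\langle F^*,\zeta\rangle+\langle\zeta^*,F\rangle.$$

Hence $G:=\nabla f(\zeta)=\lambda q+u-Mv$, where $\lambda:=\Gamma_+^3$.

By (3), $f(\zeta^0)\le C$. By Lemma 1(a), the quantities $\Gamma_+$, $\|u\|$, $\|v\|$, $\|\zeta_-\|$, $\|F_-\|$ and $\|G\|$ are then at most $C$ at every iterate. It follows that

$$\langle F^*,\zeta_+\rangle+\langle\zeta^*,F_+\rangle\le C.\tag{20}$$

Since $h$ is Lipschitz and $\Gamma$ is linear, $\nabla f$ has Lipschitz constant at most $C$ on every line-search segment. As $I\preceq H\preceq2I$, the Armijo rule gives

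$$\alpha_l\ge1/C,\qquad\sum_l\|G^l\|^2\le C.\tag{21}$$

Put $X:=\langle u,\zeta^*\rangle+\langle v,F^*\rangle$. Using $\langle u,\zeta\rangle+\langle v,F\rangle=2f_{\rm FB}(\zeta)$ and $M^T=-M$, we obtain

$$\langle G,\zeta-\zeta^*\rangle=\lambda\Gamma+2f_{\rm FB}(\zeta)-X\ge2f(\zeta)-X,\tag{22}$$

$$\langle G,v+\lambda\zeta^*\rangle=\langle u,v\rangle+\lambda X.\tag{23}$$

Each product $u_iv_i$ is nonnegative. If $v_i>0$, then $\zeta_i,F_i>0$, and Lemma 1(d) gives $v_i\le\zeta_i^{1/2}(2u_iv_i)^{1/4}$. By Hölder's inequality,

$$\langle v,F^*\rangle\le\langle F^*,\zeta_+\rangle^{1/2}\,\|F^*\|^{1/2}\,(2\langle u,v\rangle)^{1/4}.$$

The symmetric bound holds for $\langle u,\zeta^*\rangle$. By (20), $X\le C\langle u,v\rangle^{1/4}$. If $X>0$, then (23) gives $\langle u,v\rangle\le C\|G\|$. So $X\le C\|G\|^{1/4}$ in all cases.

Let $D:=\langle\zeta-\zeta^*,H(\zeta-\zeta^*)\rangle$. By (2) and (22),

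$$\Delta D\le-4\alpha f(\zeta)+C\|G\|^{1/4}+\|G\|^2.$$

We sum this over the first $l$ steps. Since $f(\zeta^l)$ is nonincreasing, (21) and Hölder's inequality give $l\,f(\zeta^l)\le C+C\,l^{7/8}$. ∎

## 6. Conclusions and final remarks

We have shown that steepest descent on $f_{\rm FB}$, with stepsizes in $[0,1]$ that do not raise the merit value above its initial level, can need doubly exponentially many iterations to reach a small fixed accuracy on a normalized LP. With $f_{\rm YF}$ and the Armijo rule, the number of iterations is polynomial in $1/\varepsilon$ and independent of the dimension.

Proposition 1 carries over to products of second-order cones of any common dimension $d$. Let $e=(1,0,\dots,0)\in\mathbb R^d$, and replace $M$, $q$ and $\zeta^0$ by $M\otimes I_d$, $q\otimes e$ and $\zeta^0\otimes e$. By the gradient formula in [5, Proposition 1], the partial gradients of the second-order cone FB merit function at $(xe,ye)$ are $h(x,y)e$ and $h(y,x)e$. The iterates are therefore $\zeta^l\otimes e$, and the merit values are unchanged.

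No estimate in Sections 3 and 4 uses the finiteness of $k$. Taking infinitely many stages, with $T=\infty$, gives a problem (1) in $\ell^2$ with a compact skew-adjoint operator $M$ and a unique solution. On that problem, the iterations covered by Proposition 1 never reduce $f_{\rm FB}$ by one percent. If $\sum_l\alpha_l=\infty$, they also diverge in norm.

The result has several limitations. The constant $\varepsilon_0$ is extremely small, and we have not tried to improve it or the base $1.001$. The smallest coefficients in (5) are doubly exponentially small, so the bound is in terms of the dimension and not the bit length. The starting point is part of the construction, and it is not the least-squares point used in the experiments of [5]. The proof does not cover stepsizes larger than one, conjugate gradient methods or limited-memory BFGS. We do not know whether a similar example exists for those methods, or whether steepest descent on $f_{\rm FB}$ has a matching doubly exponential upper bound.

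## References

1. Bi, S., Pan, S., Chen, J.-S.: The same growth of FB and NR symmetric cone complementarity functions. Optim. Lett. **6**, 153–162 (2012)
2. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
3. Chen, B., Chen, X., Kanzow, C.: A penalized Fischer-Burmeister NCP-function. Math. Program. **88**, 211–216 (2000)
4. Chen, J.-S., Sun, D., Sun, J.: The $SC^1$ property of the squared norm of the SOC Fischer-Burmeister function. Oper. Res. Lett. **36**, 385–392 (2008)
5. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
6. Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., Singh, A.: Gradient descent can take exponential time to escape saddle points. Advances in Neural Information Processing Systems **30** (2017)
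7. Dussault, J.-P., Frappier, M., Gilbert, J.Ch.: A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. EURO J. Comput. Optim. **7**, 359–380 (2019)
8. Facchinei, F., Soares, J.: A new merit function for nonlinear complementarity problems and a related algorithm. SIAM J. Optim. **7**, 225–247 (1997)
9. Fischer, A.: A special Newton-type optimization method. Optimization **24**, 269–284 (1992)
10. Geiger, C., Kanzow, C.: On the resolution of monotone complementarity problems. Comput. Optim. Appl. **5**, 155–173 (1996)
11. Li, G., Wei, Y., Chi, Y., Chen, Y.: Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270 (2021, revised 2022)
12. Luo, Z.-Q., Tseng, P.: A new class of merit functions for the nonlinear complementarity problem. In: Ferris, M.C., Pang, J.-S. (eds.), Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997, pp. 204–225
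13. Tseng, P.: Growth behavior of a class of merit functions for the nonlinear complementarity problem. J. Optim. Theory Appl. **89**, 17–37 (1996)
14. Yamashita, N., Fukushima, M.: A new merit function and a descent method for semidefinite complementarity problems. In: Fukushima, M., Qi, L. (eds.), Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Boston, 1999, pp. 405–420
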